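# Almost Dominance across Degrees: Crossing Bounds and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks at how many degrees almost Lorenz dominance can fail to rank two distributions. Exact dominance can fail at arbitrarily many degrees, even when the Lorenz curves cross only once. We show that two curves crossing at most $K$ times are ranked by $\varepsilon$-almost upward (or downward) Lorenz dominance at all but $O(K\log(1/\varepsilon))$ degrees. As $\varepsilon\to0$, the worst case is asymptotic to $\kappa_K\log(1/\varepsilon)$ uniformly in $K$, where $\kappa_0=1$ and $\kappa_{j+1}=\kappa_je^{1/\kappa_j}$. For a single crossing, we give the exact worst-case coefficients. With no restriction on crossings, we prove a zero–one law: the coefficients approach $\{0,1\}$ outside a set of degrees with summable reciprocals, and this condition cannot be improved. The results extend to almost inverse stochastic dominance and almost stochastic dominance.

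## 1 Introduction

Consider two income distributions $F_1$ and $F_2$ whose Lorenz curves intersect. There are two established ways to obtain a ranking. The first is to integrate the curves repeatedly, which gives the upward and downward Lorenz dominances of degree $m$ (Aaberge, 2009). The second is to tolerate a violation that makes up at most a fraction $\varepsilon$ of the area between the curves (Leshno and Levy, 2002; Zheng, 2018). Song and Sun (2023) combine the two. They attach to each degree $m$ a *Lorenz dominance coefficient* (LDC) $c_m\in[0,1]$. At that degree, $F_1$ $\varepsilon$-almost dominates $F_2$ if $c_m\le\varepsilon$, and the reverse holds if $c_m\ge1-\varepsilon$.

Every pair of distributions thus has a whole sequence of coefficients. We ask how often this sequence can visit $(\varepsilon,1-\varepsilon)$, where neither distribution almost dominates the other.

Exact dominance is inherited by higher degrees, so one can look for the lowest degree that gives a ranking (Aaberge and Mogstad, 2011; Aaberge et al., 2021). That degree is unbounded even among single-crossing pairs. Almost dominance is not inherited by higher degrees, as Guo et al. (2013) show for the almost stochastic dominance of Tzeng et al. (2013). Recent work estimates or computes the coefficient of one fixed criterion (Song and Sun, 2023; Baíllo et al., 2024; Müller and Wiesel, 2026). We are not aware of an earlier bound on the number of degrees that give no ranking.

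We show that this number is bounded in terms of $\varepsilon$ and the number of crossings alone, and we find the sharp leading constant. When the curves may cross infinitely often, we characterize the sets of degrees at which a pair can be left unranked.

The closest mathematical results concern exact ties. The equality $c_m=1/2$ says that a moment of $L_2-L_1$ vanishes. By Descartes' rule of signs, it holds at no more than $K$ degrees if the curves cross $K$ times (Karlin and Studden, 1966). By Müntz's theorem, it holds in general only on a set of degrees with summable reciprocals (Borwein and Erdélyi, 1995). The condition $\varepsilon<c_m<1-\varepsilon$ is much weaker. It gives orthogonality only to a distorted monomial, and the distortion changes with $m$. Our results extend both classical theorems to this setting. Jiang (2026) proves a different stability result, for sign changes of periodic functions with small low frequencies. Eveson (2004) studies repeated integration through operator norms, which do not control cancellation in a given function.

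Our proofs borrow three classical ideas: the Wronskian criterion of Pólya (1922), a saddle-point approximation in the spirit of Wiman–Valiron theory (Hayman, 1974), and a covering argument of Boutroux–Cartan type.

The main text treats Lorenz curves. Section 2 states the results, Section 3 gives a numerical illustration, and Section 4 concludes. Appendices A and B cover almost inverse stochastic dominance and almost stochastic dominance. All proofs are in Appendix C.

**Notation:** We write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$. The letter $C$ denotes an absolute constant that may change from line to line, and $B(\cdot,\cdot)$ is the beta function. Zeros are counted with multiplicity. When $r=0$, we read $(r/s)^r$ as $1$ and $t_+^r$ as the indicator of $t>0$.

## 2 Almost Lorenz Dominance across Degrees

Let $Q_j$, $\mu_j$, and $L_j(p)=\mu_j^{-1}\int_0^pQ_j(t)\,dt$ be the quantile function, mean, and Lorenz curve of $F_j$. We maintain the following assumption.

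**Assumption 2.1.** The distributions $F_1$ and $F_2$ are supported in $[0,\infty)$, their means are finite and positive, and $L_1\ne L_2$.

No smoothness is needed for the upper bounds. The examples that show sharpness also satisfy the stronger Assumption 2.1 of Song and Sun (2023).

Let $\phi_1^u=\phi_1^d=\phi=L_2-L_1$, and define
$$
\phi^u_{m+1}(p)=\int_0^p\phi_m^u(t)\,dt,\qquad \phi^d_{m+1}(p)=\int_p^1\phi_m^d(t)\,dt .
$$
For $w\in\{u,d\}$, the $m$th-degree upward or downward LDC of Song and Sun (2023) is
$$
c_m^w=\frac{\int_0^1(\phi_m^w)_+}{\int_0^1|\phi_m^w|}.
$$
The smallest tolerance at which one distribution almost dominates the other is $a_m^w=\min(c_m^w,1-c_m^w)$. In particular, $a_m^w=0$ means exact dominance in one direction. Every statement below holds for each $w\in\{u,d\}$.

**Definition 2.1.** For $\varepsilon\in(0,1/2)$, the degree $m$ is *$\varepsilon$-unranked* if $a_m^w>\varepsilon$.

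At every other degree, a class of rank-dependent inequality measures agrees on the ordering of $F_1$ and $F_2$ (Song and Sun, 2023, Propositions 2.2 and 2.4).

**Definition 2.2.** A function on an interval has *at most $K$ sign changes* if the interval can be cut into at most $K+1$ subintervals on which the function is alternately nonnegative and nonpositive almost everywhere, starting with either sign. Two curves *cross at most $K$ times* if their difference has at most $K$ sign changes.

### 2.1 A Single Crossing

For an integer $r\ge0$ and a real $s\ge0$, let $\alpha_r(s)=0$ if $s\le r$, and otherwise let
$$
\alpha_r(s)=\frac{(r/s)^r-(r+1-s)_+}{2(r/s)^r+s-r-1}. \tag{2.1}
$$

**Proposition 2.1.**

(i) If $L_1$ and $L_2$ cross at most once, there is $s\ge0$ such that $a^w_m\le\alpha_{m-2}(s)$ for all $m\ge2$.

(ii) For every $s>0$, there is a sequence of single-crossing pairs along which $a_1^w\to1/2$ and $a_m^w\to\alpha_{m-2}(s)$ for all $m\ge2$.

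In the upward case, $s$ is the positive root of $\int_0^1(1-p)^s\phi(p)\,dp=0$, and $s=0$ if there is no such root. It identifies the generalized Gini index under which the two distributions tie. The case $s=0$ corresponds to the known link between a single crossing, the Gini index, and dominance of the next degree (Zoli, 1999). Since $\alpha_r(s)>0$ for $r<s$, part (ii) also shows that exact dominance can require an arbitrarily high degree.

### 2.2 Finitely Many Crossings

**Definition 2.3.** Let $N^w(K,\varepsilon)$ be the supremum of the number of $\varepsilon$-unranked degrees over all pairs that cross at most $K$ times. Let $D^w(K,\varepsilon)$ be the supremum of the $n$ for which some such pair is $\varepsilon$-unranked at all of the degrees $1,\dots,n$.

Thus $D^w(K,\varepsilon)+1$ is the worst case of the lowest degree that gives a ranking. Define
$$
\kappa_0=1,\qquad\kappa_{j+1}=\kappa_je^{1/\kappa_j}.
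$$
Then $\kappa_1=e$, $\kappa_2\approx3.927$, and $\kappa_3\approx5.066$. The increments lie in $[1,e-1]$ and tend to one. The following proposition is our main result.

**Proposition 2.2.** For all $K\ge1$ and $\varepsilon\in(0,1/2)$, with $\lambda=\log(1/\varepsilon)$,
$$
\max\{K+1,\ \kappa_K(\lambda-\log\lambda-3)\}\le D^w(K,\varepsilon)\le N^w(K,\varepsilon)\le\kappa_K\lambda+CK\lambda^{2/3}. \tag{2.2}
$$
In particular, $D^w$ and $N^w$ are both of order $K\log(1/\varepsilon)$. As $\varepsilon\to0$, both are asymptotic to $\kappa_K\log(1/\varepsilon)$, uniformly in $K$.

The bound does not depend on where the curves cross or on how far apart they are. It counts all unranked degrees, however high they may be. The next proposition expresses it in terms of the coefficients.

**Proposition 2.3.** Let $K\ge1$. Every pair that crosses at most $K$ times satisfies $\sum_{m\ge1}a_m^w\le CK$. Moreover, with the supremum taken over all such pairs,
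$$
\lim_{n\to\infty}\frac1n\log\Big(\sup\ \min_{m\le n}a_m^w\Big)=-\frac1{\kappa_K}.
$$

**Remark 2.1.** Assumption 2.1 allows empirical distributions. The bounds therefore apply to the plug-in estimators of Song and Sun (2023), with $K$ the number of crossings of the empirical curves. A search over enough degrees always produces an estimated almost dominance, so such a finding should be read together with the degree at which it occurs.

**Remark 2.2.** The constant $C$ that our proof gives in (2.2) is large, and we do not determine the true order of the second term. For $K=1$, Proposition 2.1 gives exact answers at every tolerance.

### 2.3 Arbitrary Lorenz Curves

Without a bound on the crossings, there may be infinitely many unranked degrees. The following zero–one law says exactly how rare they must be.

**Proposition 2.4.**

(i) For every pair satisfying Assumption 2.1 and every $\varepsilon\in(0,1/2)$,
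$$
\sum_{m:\ \varepsilon<c_m^w<1-\varepsilon}\frac1m<\infty .
$$
Consequently, there is a set $S$ with $\sum_{m\in S}1/m<\infty$ such that $a_m^w\to0$ as $m\to\infty$ outside $S$.

(ii) Conversely, for every set $S$ of degrees with $\sum_{m\in S}1/m<\infty$, there is a pair with $c_m^w=1/2$ for all $m\in S$.

Part (ii) is a short consequence of Müntz's theorem, and the new content is part (i). If $S$ in part (ii) is infinite, exact dominance fails at every degree. Even such a pair is ranked by $\varepsilon$-almost dominance on a set of degrees of density one, for every $\varepsilon\in(0,1/2)$.

## 3 Numerical Illustration

Take a single crossing and $\varepsilon=0.05$. For $s\ge2$, formula (2.1) gives $\alpha_1(s)=1/\{1+(s-1)^2\}$, which is below $0.05$ when $s\ge5.36$. When $s<5.36$, we have $\alpha_6(s)=0$. Hence every single-crossing pair is either $0.05$-almost ranked at degree 3 or exactly ranked at degree 8.

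**Table 3.1: Worst-Case Coefficients for $s=5.35$**

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Limit of $a_m^w$ | 0.5000 | 0.1575 | 0.0502 | 0.0531 | 0.1036 | 0.3205 | 0.0812 | 0 |

Table 3.1 evaluates the limits in Proposition 2.1(ii). The first seven degrees can all be unranked, so $D^w(1,0.05)=7$. The table also shows that $a_m^w$ can fall and then rise again.

## 4 Conclusion

Although almost dominances of different degrees are not nested, their coefficients are tightly constrained as a sequence. Each crossing can account for only $O(\log(1/\varepsilon))$ unranked degrees, and the recursion for $\kappa_K$ gives the sharp total as $\varepsilon\to0$. For arbitrary distinct Lorenz curves, the unranked degrees have summable reciprocals. Both conclusions fail for exact dominance.

# Appendix

## A Almost Inverse Stochastic Dominance

Let $F_1\ne F_2$ be distributions on $[0,\infty)$ with finite means. Let $\psi(p)=\int_0^p(Q_2-Q_1)$ be the difference of their generalized Lorenz curves. For $m\ge3$, the upward and downward inverse stochastic dominance coefficients of Song and Sun (2023) are given by the formula for $c^w_{m-1}$ with $\psi$ in place of $\phi$. Unranked degrees are defined as before.

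**Proposition A.1.** Among pairs whose generalized Lorenz curves cross at most $K$ times, the largest number of $\varepsilon$-unranked degrees $m\ge3$ is at most the right side of (2.2) and at least the left side minus one. Proposition 2.4 holds for these coefficients.

## B Almost Stochastic Dominance

Let $F_1\ne F_2$ be supported in $[x_0,x_1]$. Put $\psi_1=F_1-F_2$ and $\psi_{m+1}(x)=\int_{x_0}^x\psi_m$. The $m$th-degree stochastic dominance coefficient of Song and Sun (2023) is $\int_{x_0}^{x_1}(\psi_m)_+\big/\int_{x_0}^{x_1}|\psi_m|$.

**Proposition B.1.** Propositions 2.1–2.4 hold for these coefficients, with crossings of the distribution functions in place of crossings of the Lorenz curves.

This result concerns the area condition only. The definition of Tzeng et al. (2013) also imposes inequalities at the endpoint $x_1$, about which we make no claim.

## C Proofs

### C.1 Proofs for Section 2

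For a nonzero integrable function $g$, define
$$
a(g)=\frac{\min(\int g_+,\int g_-)}{\int|g|}.
$$
This functional is continuous in $L^1$ away from zero. It is unchanged by dilations and by multiplication by nonzero constants. If $g=g_1-g_2$ with $g_1,g_2\ge0$, then $g_+$ and $g_-$ are obtained by subtracting $\min(g_1,g_2)$ from $g_1$ and $g_2$. Hence
$$
a(g)\le\frac{\min(\int g_1,\int g_2)}{\int g_1+\int g_2}. \tag{C.1}
$$

For a nonzero $f\in L^1(0,1)$, define $f_1=f$ and $f_{m+1}(x)=\int_x^1f_m$. None of these functions is zero. We have $a_m^w=a(f_m)$, where $f=\phi$ if $w=d$ and $f(y)=\phi(1-y)$ if $w=u$. For $r\ge0$, put
$$
G_r(x)=r!\,f_{r+2}(x)=\int_0^1(y-x)_+^rf(y)\,dy,\qquad M(z)=\int_0^1y^zf(y)\,dy .
$$
By Fubini's theorem,
$$
\int_0^\infty x^{z-1}G_r(x)\,dx=B(z,r+1)M(r+z),\qquad\operatorname{Re}z>0. \tag{C.2}
$$

We prove all upper bounds for an arbitrary nonzero $f\in L^1(0,1)$. For the examples, it suffices to construct $f\in C^2[0,1]$ with $f$ and $f'$ vanishing at both endpoints. To see this, let $g(p)=f(p)$ if $w=d$ and $g(p)=f(1-p)$ if $w=u$. Set
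$$
Q_1(p)=-\log(1-p),\qquad Q_2=Q_1+\eta g',\qquad 0<\eta<1/\|g''\|_\infty. \tag{C.3}
$$
These are quantile functions of distributions with mean one, all moments finite, and positive continuous densities on $(0,\infty)$. Their Lorenz curves satisfy $L_2-L_1=\eta g$.

**Proof of Proposition 2.1.** (i) If $f$ has constant sign, take $s=0$. Otherwise we may assume that $f\le0$ on $(0,y_1)$ and $f\ge0$ on $(y_1,1)$, with neither part zero. If $M(0)\ge0$, then $G_0\ge0$, and again $s=0$ works.

Suppose that $M(0)<0$. Since $y_1^{-z}M(z)\to\infty$ as $z\to+\infty$, there is $s>0$ with $M(s)=0$. The function $\Phi(y)=\int_y^1t^sf(t)\,dt=-\int_0^yt^sf(t)\,dt$ satisfies $0\le\Phi(y)\le y^s\|f\|_1$. Integration by parts gives, for $x>0$ and $r\ge1$,
$$
G_0(x)=x^{-s}\Phi(x)-s\int_x^1\Phi(y)y^{-s-1}dy,\qquad G_r(x)=\int_0^1\Phi(y)y^{r-s-1}k_r(x/y)\,dy, \tag{C.4}
$$
where $k_r(\xi)=(1-\xi)_+^{r-1}\{r-s(1-\xi)\}$ for $\xi>0$.

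The two terms of $G_0$ have integrals in the ratio $1:s$. By (C.1), $a(G_0)\le\min(1,s)/(1+s)=\alpha_0(s)$. For $r\ge1$, splitting $k_r$ into its positive and negative parts and using (C.1) gives $a(G_r)\le a(k_r)$. If $s\le r$, then $k_r\ge0$. If $s>r$, direct integration gives
$$
\int(k_r)_+=\frac{(r/s)^r}{r+1},\qquad\int k_r=\frac{r+1-s}{r+1}.
$$
In both cases $a(k_r)=\alpha_r(s)$.

(ii) Let $\Phi$ be a smooth unimodal probability density whose support shrinks to $\{1/2\}$, and let $f=-y^{-s}\Phi'$. Then $f\in C_c^\infty(0,1)$ changes sign once, from negative to positive, and (C.4) holds. Since $\|f\|_1\to\infty$ while $\int f=-s\int\Phi(y)y^{-s-1}dy$ stays bounded, $a(f)\to1/2$.

The first term of $G_0$ has shrinking support and the second stays bounded. Their minimum therefore tends to zero in $L^1$, and $a(G_0)\to\alpha_0(s)$. For $r\ge1$, $G_r$ converges in $L^1$ to a positive multiple of $k_r(2\,\cdot)$, so $a(G_r)\to\alpha_r(s)$. ∎

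The proof of Proposition 2.2 needs four lemmas. The first shows that a function with a transform of the form (C.2) has almost constant sign when $M$ is well behaved near $[r,r+\beta]$. For a given integer $r\ge1$ and $b>0$, write
$$
W_b=\Big(b+1+\frac{(b+1)^2}r\Big)^{1/2},\qquad\chi_b(\tau)=\prod_{l=1}^r\Big(1+\frac{\tau^2}{(b+l)^2}\Big)^{-1/2}.
$$
For $t\ge0$, a telescoping sum gives
$$
\Sigma_b(t):=\sum_{l=1}^r\frac1{(b+l)^2+t^2}\ge\frac r{(b+1+t)(b+1+t+r)}\ge\frac1{2W_b^2+t+2t^2/r}. \tag{C.5}
$$

**Lemma C.1.** There is an absolute constant $C_0\ge32$ with the following property. Let $r\ge40$, $\beta\ge2$, $\Delta\ge C_0W_\beta$, and $J=[r,r+\beta]$. Let $G$ be real and continuous on $[0,\infty)$ and zero on $[1,\infty)$, with
$$
\int_0^\infty x^{z-1}G(x)\,dx=B(z,r+1)M(r+z),\qquad\operatorname{Re}z>0,
$$
for some function $M$. Suppose that:

(a) at all points within distance $\Delta/2$ of $J$, $M$ is analytic and nonzero, and $|(M'/M)'|\le8/\Delta^2$;

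(b) $|M(r+b+i\tau)|\le|M(r+b)|\,\chi_b(\tau)^{-1/2}$ for all $b\in(0,\beta]$ and $\tau\in\mathbb R$.

Then $a(G)\le3(1+\beta/r)^{-r}\exp(4\beta^2/\Delta^2)$.

**Proof of Lemma C.1.** The function $M$ is real and nonzero on $J$, and we may assume that it is positive there. Fix $b\in(0,\beta]$ and define
$$
H_b=\frac{M'(r+b)}{M(r+b)},\qquad R(\tau)=\frac{M(r+b+i\tau)}{M(r+b)}e^{-iH_b\tau}.
$$
If $|\tau|\le\Delta/2$, Taylor's formula and (a) give $|\log R(\tau)|\le4\tau^2/\Delta^2\le1$, so $|R(\tau)-1|\le8\tau^2/\Delta^2$. If $|\tau|>\Delta/2$, then (b) gives $|R(\tau)-1|\le2\chi_b(\tau)^{-1/2}$. Thus for all $\tau$,
$$
|R(\tau)-1|\le8\tau^2\Delta^{-2}\chi_b(\tau)^{-1/2}. \tag{C.6}
$$
For $t\ge20W_b$, we have $2W_b^2+t+2t^2/r\le t^2/8$. By (C.5), $-(\log\chi_b)'(t)=t\Sigma_b(t)\ge8/t$ in this range. Hence
$$
\chi_b(\tau)\le\min\{1,(20W_b/|\tau|)^8\}. \tag{C.7}
$$
Also, $B(z,r+1)=r!/\prod_{l=0}^r(z+l)$ gives
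$$
|B(b+i\tau,r+1)|\le B(b,r+1)\min(1,b/|\tau|)\chi_b(\tau).
$$

By these bounds and (b), Mellin inversion on the line $\operatorname{Re}z=b$ is absolutely convergent for both $G$ and $(1-\xi)_+^r$. For $\xi>0$ and $x=\xi e^{H_b}$, it yields
$$
\frac{x^bG(x)}{M(r+b)}-\xi^b(1-\xi)_+^r=\frac1{2\pi}\int_{\mathbb R}B(b+i\tau,r+1)\{R(\tau)-1\}\xi^{-i\tau}d\tau .
$$
By (C.6) and (C.7), the modulus of the right side is at most
$$
\frac{4B(b,r+1)}{\pi\Delta^2}\int_{\mathbb R}\tau^2\min(1,b/|\tau|)\chi_b(\tau)^{1/2}d\tau\le C\,\frac{W_b^2}{\Delta^2}\,B(b,r+1)\min(b,W_b). \tag{C.8}
$$

We compare this error with $\rho_b=\max_\xi\xi^b(1-\xi)_+^r$, which is attained at $\xi_b=b/(r+b)$. The ratio $\rho_b/B(b,r+1)$ is the maximum of the density of $\log Y$, where $Y$ has the beta distribution with parameters $b$ and $r+1$. The variable $-\log Y$ is a sum of independent exponentials with rates $b,\dots,b+r$. Its variance is therefore
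$$
\sum_{l=0}^r\frac1{(b+l)^2}\le\frac1{b^2}+\sum_{l=1}^r\frac2{(b+l)(b+l+1)}=\frac1{b^2}+\frac2{W_b^2}\le\frac3{\min(b,W_b)^2}.
$$
A density with variance $v$ has supremum at least $(12v)^{-1/2}$. Hence $\rho_b\ge B(b,r+1)\min(b,W_b)/6$. Since $W_b\le W_\beta$, we can fix $C_0$ so large that (C.8) is at most $\rho_b/2$. Then
$$
\Big|\frac{x^bG(x)}{M(r+b)}-\xi^b(1-\xi)_+^r\Big|\le\frac{\rho_b}2\qquad\text{for all }\xi>0,\ x=\xi e^{H_b}. \tag{C.9}
$$

Taking $\xi=\xi_b$ shows that $G(X_b)>0$, where $X_b=\xi_be^{H_b}$. The point $X_b$ is continuous in $b\in(0,\beta]$ and tends to zero with $b$. So $G>0$ on $(0,X_\beta]$. With $b=\beta$, (C.9) also gives $|G(x)|\le\frac32\rho_\beta M(r+\beta)x^{-\beta}$ for all $x>0$. Integrating from $X_\beta$ to infinity,
$$
\int G_-\le\frac{3\xi_\beta(1-\xi_\beta)^r}{2(\beta-1)}M(r+\beta)e^{-(\beta-1)H_\beta}.
$$
Taylor's formula for $\log M$ at $r+\beta$ and (a) give
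$$
M(r+\beta)e^{-(\beta-1)H_\beta}\le M(r+1)e^{4\beta^2/\Delta^2}.
$$
Finally, $\int G=M(r+1)/(r+1)>0$ and $(r+1)\xi_\beta/(\beta-1)\le2$. The claim follows from $a(G)\le\int G_-/\int G$. ∎

We call a finite multiset in $\mathbb C$ *$\Delta$-sparse around* an interval $J$ if, for every $k\ge1$, fewer than $k$ of its points are at distance less than $k\Delta$ from $J$. Equivalently, its $k$th nearest point is at distance at least $k\Delta$.

**Lemma C.2.** Let $r,\beta,\Delta,J$ be as in Lemma C.1. Let $q\ne0$ be a real polynomial of degree $n\le r/32$ whose zeros are $\Delta$-sparse around $J$. Then $q\neq0$ and $|(q'/q)'|\le5/\Delta^2$ within distance $\Delta/2$ of $J$. Moreover,
$$
|q(r+b+i\tau)|\le|q(r+b)|\,\chi_b(\tau)^{-1/4},\qquad b\in(0,\beta],\ \tau\in\mathbb R .
$$

**Proof of Lemma C.2.** Order the zeros $\zeta_k$ by their distance from $J$. Within distance $\Delta/2$ of $J$, we have $|z-\zeta_k|\ge(k-\frac12)\Delta$. The first claim follows from $\sum_k(k-\frac12)^{-2}=\pi^2/2<5$.

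Let $s=r+b$. Since $q$ is real,
$$
\frac{|q(s+i\tau)|^2}{q(s)^2}=\frac{q(s+i\tau)q(s-i\tau)}{q(s)^2}=\prod_{k=1}^n\Big(1+\frac{\tau^2}{(s-\zeta_k)^2}\Big)\le\prod_{k=1}^n\Big(1+\frac{\tau^2}{k^2\Delta^2}\Big).
$$
We need the last product to be at most $\chi_b(\tau)^{-1/2}$. After taking logarithms and differentiating in $\tau^2$, it suffices to show that $T(t)=\sum_{k\le n}(k^2\Delta^2+t^2)^{-1}$ is at most $\Sigma_b(t)/4$ for $t>0$. We have $T(t)\le\min\{2/\Delta^2,\,2/(\Delta t),\,n/t^2\}$. By (C.5),
$$
\frac{T(t)}{\Sigma_b(t)}\le\frac{4W_b^2}{\Delta^2}+\frac2\Delta+\frac{2n}r\le\frac1{256}+\frac1{16}+\frac1{16}<\frac14 .
$$
This proves the second claim. ∎

**Lemma C.3.** Let $J_0,\dots,J_k$ be compact real intervals at mutual distance at least $4\Delta$. A multiset $Z$ with at most $k$ points is $\Delta$-sparse around at least one of them.

**Proof of Lemma C.3.** Order the intervals from left to right, so that $\operatorname{dist}(J_i,J_j)\ge4\Delta|i-j|$. If the claim fails, then for each $j$ there is an integer $n_j\ge1$ such that $U_j=\{z:\operatorname{dist}(z,J_j)<n_j\Delta\}$ contains at least $n_j$ points of $Z$.

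Select an index $j$ with the largest $n_j$, and remove every index $i$ with $U_i\cap U_j\ne\varnothing$, including $j$. Repeat until no index remains. An index $i$ removed with $j$ satisfies $4\Delta|i-j|<2n_j\Delta$. So this step removes at most $2\lceil n_j/2\rceil-1\le n_j$ indices. The selected sets $U_j$ are disjoint, and hence $k+1\le\sum_{j\text{ selected}}n_j\le|Z|$. This is a contradiction. ∎

The last lemma reduces functions with $K$ sign changes to polynomials of degree at most $K$. Let $\vartheta=y\,\partial/\partial y$. For $y\in(0,1)$ and a real polynomial $q\ne0$ of degree less than $r$, define
$$
P_r^{q,y}(x)=q(\vartheta)(y-x)_+^r,\qquad x\ge0.
$$
This function is continuous and vanishes for $x\ge y$. Differentiating the beta integral gives
$$
\int_0^\infty x^{z-1}P_r^{q,y}(x)\,dx=B(z,r+1)\,q(r+z)\,y^{r+z},\qquad \operatorname{Re}z>0. \tag{C.10}
$$
In particular, $P_r^{q,y}$ is not the zero function.

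**Lemma C.4.** Let $r_0,\dots,r_K$ be integers greater than $K$. Suppose that for every $k\le K$, every real polynomial $q\ne0$ of degree at most $k$, and every $y\in(0,1)$, there is $j\le k$ with $a(P_{r_j}^{q,y})\le\varepsilon$. Then every nonzero $f$ with at most $K$ sign changes has $a(G_{r_j})\le\varepsilon$ for some $j\le K$.

**Proof of Lemma C.4.** Suppose that $a(G_{r_j})>\varepsilon$ for all $j$. Let $\theta_j=\int(G_{r_j})_+/\int|G_{r_j}|$. Let $h_j$ equal $1-\theta_j$ where $G_{r_j}>0$ and $\theta_j$ elsewhere. Then $\varepsilon<h_j<1-\varepsilon$ and $\int h_jG_{r_j}=0$. Thus $f$ is orthogonal to the $C^K$ functions
$$
A_j(y)=\int_0^1h_j(x)(y-x)_+^{r_j}dx,\qquad j=0,\dots,K .
$$

We claim that for each $k\le K$, the Wronskian $\det(\vartheta^iA_j)_{0\le i,j\le k}$ has no zero in $(0,1)$. If it vanished at $y$, there would be a real polynomial $q\ne0$ of degree at most $k$ with
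$$
0=q(\vartheta)A_j(y)=\int h_jP_{r_j}^{q,y}\qquad\text{for all }j\le k .
$$
Choose $j\le k$ such that $P=P_{r_j}^{q,y}$ has $a(P)\le\varepsilon$. Replacing $q$ by $-q$ if necessary, we have $(1-\varepsilon)\int P_-\le\varepsilon\int P_+$. Then $\int h_jP>\varepsilon\int P_+-(1-\varepsilon)\int P_-\ge0$. This contradiction proves the claim.

We now use the following theorem (Pólya, 1922; Karlin and Studden, 1966, Chapter XI). If $A_0,\dots,A_k$ are $C^k$ on an interval and the Wronskian of $A_0,\dots,A_j$ has no zero for each $j\le k$, then every nontrivial linear combination of them has at most $k$ zeros, counted with multiplicity. We apply it in the variable $\log y$.

Let $y_1<\dots<y_k$, with $k\le K$, be the cut points for $f$ in Definition 2.2. Some nontrivial combination $U$ of $A_0,\dots,A_k$ vanishes at these points. By the theorem, they are its only zeros in $(0,1)$ and they are simple. So $Uf$ has constant sign. Since $\int Uf=0$, we get $f=0$ almost everywhere, a contradiction. ∎

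**Proof of Proposition 2.2.** The middle inequality in (2.2) is immediate.

*Upper bound.* It suffices to treat $\lambda\ge\lambda_0$ for a large absolute constant $\lambda_0$. Indeed, the number of unranked degrees is nondecreasing in $\lambda$, while $\kappa_K\le eK$ and $\lambda>\log2$. So smaller values of $\lambda$ are covered by enlarging $C$.

Let $\Delta=\lambda^{2/3}$ and $\ell=\lambda+65\Delta$, with $\lambda_0$ so large that $\ell\le2\lambda$. For $r\ge\ell$, define
$$
\beta(r)=r(e^{\ell/r}-1).
$$
On this range, $\beta(r)$ is decreasing, $r+\beta(r)$ is increasing, and $\ell\le\beta(r)\le2\ell$. Hence $W_{\beta(r)}^2\le12\ell\le24\lambda$. For large $\lambda_0$, it follows that $\Delta\ge C_0W_{\beta(r)}$ and
$$
3\big(1+\beta(r)/r\big)^{-r}e^{4\beta(r)^2/\Delta^2}\le3e^{-\ell+64\Delta}\le\varepsilon. \tag{C.11}
$$

Let $f$ have at most $K$ sign changes. Let $I$ be the set of integers $r\ge\max(\ell,40K)$ with $a(G_r)>\varepsilon$. If $I$ is nonempty, put $r_0=\min I$. For as long as possible, let $r_{j+1}$ be the least element of $I$ that is at least $r_j+\beta(r_j)+4\Delta$.

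This process produces at most $K$ terms. Suppose instead that $r_0,\dots,r_K$ exist. The intervals $J_j=[r_j,r_j+\beta(r_j)]$ are at mutual distance at least $4\Delta$. Let $q\ne0$ be real of degree at most $k\le K$, and let $y\in(0,1)$. By Lemma C.3, the zeros of $q$ are $\Delta$-sparse around some $J_j$ with $j\le k$. By Lemma C.2, the function $q(z)y^z$ satisfies (a) and (b) of Lemma C.1, since the factor $y^z$ affects neither condition. Now (C.10), Lemma C.1, and (C.11) give $a(P_{r_j}^{q,y})\le\varepsilon$. Lemma C.4 then contradicts $r_0,\dots,r_K\in I$.

The intervals $[r_j,r_j+\beta(r_j)+4\Delta)$ cover $I$. Since $r_0\ge\ell$ and $r_{j+1}\ge r_je^{\ell/r_j}$, induction gives $r_j\ge\kappa_j\ell$. Therefore $\beta(r_j)\le\beta(\kappa_j\ell)=(\kappa_{j+1}-\kappa_j)\ell$, and
$$
|I|\le(\kappa_K-1)\ell+K(4\Delta+1).
$$
The degrees not yet considered are $m=1$ and $m=r+2$ with $r<\max(\ell,40K)$. There are at most $\ell+40K+2$ of them. In total, at most $\kappa_K\ell+K(4\Delta+43)\le\kappa_K\lambda+CK\lambda^{2/3}$ degrees are unranked.

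*Lower bound.* Suppose that we have integers $0=m_0<m_1\le\dots\le m_K$ and positive numbers $s_1,\dots,s_K$ such that
$$
\alpha_{m-2}(s_j)>\varepsilon\qquad\text{whenever }m\ge2\text{ and }m_{j-1}<m\le m_j. \tag{C.12}
$$
We show that $D^w(K,\varepsilon)\ge m_K$. By the proof of Proposition 2.1(ii), there are $g^{(j)}\in C_c^\infty(0,1)$, each changing sign once from negative to positive, with $a(g_m^{(j)})>\varepsilon$ for $m_{j-1}<m\le m_j$. Extend them by zero. Put $e_1=0$ and $e_{j+1}=e_j+m_j+\frac12$, and define
$$
f(y)=\sum_{j=1}^K(-1)^j\delta^{e_j}g^{(j)}\big(y/\delta^{K-j}\big).
$$
For small $\delta>0$, the summands are supported in disjoint intervals, ordered by $j$. Each summand ends with the sign with which the next begins. So $f$ has at most $K$ sign changes.

The contribution of the $j$th summand to $f_m$ is a multiple of a dilation of $g_m^{(j)}$. Its $L^1$ norm is $\delta^{E_j}\|g_m^{(j)}\|_1$, where $E_j=e_j+(K-j)m$. Since $E_{i+1}-E_i=m_i+\frac12-m$, the exponent $E_j$ is strictly the smallest when $m_{j-1}<m\le m_j$. For these $m$, we get $a(f_m)\to a(g_m^{(j)})>\varepsilon$ as $\delta\to0$. Hence the degrees $1,\dots,m_K$ are all unranked for small $\delta$.

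It remains to choose the parameters. The choice $m_j=j+1$ and $s_j=j$ for $j\ge1$ satisfies (C.12), because $\alpha_{j-1}(j)=1/2$. This gives the bound $K+1$.

For the other bound, now let $\ell=\lambda-\log\lambda-3$. We may assume that $\ell>0$, which forces $\lambda>4$. For $j\ge1$, take $m_j=\lfloor\kappa_j\ell\rfloor+2$ and $s_j=\kappa_j\ell+1$. Let $r=m-2$ with $m$ as in (C.12). Then $r\le\kappa_j\ell$, and $r>\kappa_{j-1}\ell$ if $j\ge2$.

The function $t\mapsto t\log(\kappa_j\ell/t)$ equals $\ell$ at $t=\kappa_{j-1}\ell$ and decreases after that point. For $j=1$, this point is its global maximum. In all cases,
$$
(r/s_j)^r\ge e^{-\ell}\Big(1+\frac1{\kappa_j\ell}\Big)^{-r}\ge e^{-\ell-1}=e^2\varepsilon\lambda .
$$
Also $0\le s_j-r-1\le e\lambda$. By (2.1), $\alpha_r(s_j)\ge e\varepsilon/(1+2e\varepsilon)>\varepsilon$. Thus (C.12) holds, and $m_K\ge\kappa_K\ell$. ∎

**Proof of Proposition 2.3.** By (2.2),
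$$
\sum_ma_m^w=\int_0^{1/2}\#\{m:a_m^w>\varepsilon\}\,d\varepsilon\le CK\int_0^{1/2}\log(1/\varepsilon)\,d\varepsilon\le CK.
$$
The supremum in the second claim exceeds $\varepsilon$ if and only if $D^w(K,\varepsilon)\ge n$. For $t>0$, (2.2) gives $D^w(K,e^{-tn})/n\to\kappa_Kt$. So for large $n$, the supremum exceeds $e^{-tn}$ if $t>1/\kappa_K$ and is at most $e^{-tn}$ if $t<1/\kappa_K$. ∎

**Proof of Proposition 2.4.** (i) Normalize $\|f\|_1=1$. On the half-plane $\operatorname{Re}z>0$, the function $M$ is analytic, bounded by one, and not identically zero. It is real on the real axis. Blaschke factorization and the Herglotz representation (Garnett, 1981, Chapters I and II) give
$$
-\log|M(z)|=\gamma\operatorname{Re}z+\int_{\mathbb R}\frac{\operatorname{Re}z}{|z-it|^2}\,\nu(dt)+\sum_\zeta\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|. \tag{C.13}
$$
Here $\gamma\ge0$, $\nu$ is a nonnegative measure, $\zeta$ runs over the zeros of $M$ in the half-plane, and
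$$
\int\frac{\nu(dt)}{1+t^2}<\infty,\qquad\sum_\zeta\frac{\operatorname{Re}\zeta}{1+|\zeta|^2}<\infty. \tag{C.14}
$$
Fix $\beta\ge2$ with $3e^{1-\beta}<\varepsilon$, and let $\Delta=2C_0\beta$. For all large $r$, we have $\Delta\ge C_0W_\beta$, and the bound in Lemma C.1 is below $\varepsilon$.

Let $Z_r$ be the multiset of zeros with $|\zeta-r|<r/2$. Call $r\ge1$ *exceptional* if $Z_r$ is not $\Delta$-sparse around $[r,r+\beta]$. For $2^n\le r<2^{n+1}$, $Z_r$ is contained in the multiset $Z^{(n)}$ of zeros with $\operatorname{Re}\zeta>2^{n-1}$ and $|\zeta|<3\cdot2^n$. Each zero belongs to at most three of the $Z^{(n)}$. A zero in $Z^{(n)}$ contributes at least $2^{-n}/20$ to the series in (C.14). Hence
$$
\sum_n2^{-n}|Z^{(n)}|<\infty,\qquad\text{and in particular}\qquad|Z_r|=o(r).
$$
By Lemma C.3, a set of exceptional integers in $[2^n,2^{n+1})$ with gaps at least $\beta+4\Delta$ has at most $|Z^{(n)}|$ elements. So this block contains at most $(\beta+4\Delta+1)|Z^{(n)}|$ exceptional integers. The exceptional integers therefore have summable reciprocals.

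It remains to verify (a) and (b) of Lemma C.1 for large nonexceptional $r$. Define
$$
q_r(z)=\prod_{\zeta\in Z_r}\frac{z-\zeta}{\operatorname{Re}\zeta},\qquad V_r(z)=\frac{e^{\gamma z}M(z)}{q_r(z)}.
$$
Both are real on the real axis, and $V_r$ has no zero in $|z-r|<r/2$. By (C.13),
$$
-\log|V_r(z)|=\int\frac{\operatorname{Re}z}{|z-it|^2}\,\nu(dt)+\sum_{\zeta\notin Z_r}\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|+\sum_{\zeta\in Z_r}\log\frac{|z+\bar\zeta|}{\operatorname{Re}\zeta}\ge0 .
$$
For $\zeta\notin Z_r$, we have $r^2+|\zeta|^2\le13|r-\zeta|^2$, and so
$$
\log\Big|\frac{r+\bar\zeta}{r-\zeta}\Big|=\frac12\log\Big(1+\frac{4r\operatorname{Re}\zeta}{|r-\zeta|^2}\Big)\le\frac{26\,r\operatorname{Re}\zeta}{r^2+|\zeta|^2}.
$$
By (C.14) and dominated convergence,
$$
\omega_r:=-\log|V_r(r)|\le r\int\frac{\nu(dt)}{r^2+t^2}+26r\sum_\zeta\frac{\operatorname{Re}\zeta}{r^2+|\zeta|^2}+|Z_r|\log5=o(r).
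$$

The function $-\log|V_r|$ is nonnegative and harmonic in $|z-r|<r/2$. Harnack's inequality and the interior estimates for derivatives give
$$
-\log|V_r(z)|\le3\omega_r,\qquad|(V_r'/V_r)'(z)|\le C\omega_r/r^2\qquad\text{for }|z-r|\le r/4. \tag{C.15}
$$
Let $r\ge8\beta$ and $s=r+b$ with $b\in(0,\beta]$. Then
$$
\log|V_r(s+i\tau)/V_r(s)|\le C\omega_r\min(1,\tau^2/r^2).
$$
For $|\tau|\le r/8$, this follows from Taylor's formula and (C.15), because the linear term is purely imaginary. For $|\tau|>r/8$, it follows from $|V_r|\le1$ and (C.15). On the other hand,
$$
-\log\chi_b(\tau)\ge\frac r2\log\Big(1+\frac{\tau^2}{4r^2}\Big)\ge\frac r{10}\min(1,\tau^2/r^2).
$$

Since $\omega_r=o(r)$, for all large $r$ we have $|V_r(s+i\tau)|\le|V_r(s)|\chi_b(\tau)^{-1/4}$ for every $b\in(0,\beta]$ and every $\tau$. We also have $|(V_r'/V_r)'|\le3/\Delta^2$ within distance $\Delta/2$ of $[r,r+\beta]$, and $\deg q_r\le r/32$. If $r$ is not exceptional, Lemma C.2 applies to $q_r$. Then $M(z)=e^{-\gamma z}q_r(z)V_r(z)$ satisfies (a) and (b). By (C.2) and Lemma C.1, $a(G_r)\le\varepsilon$. This proves that the series converges.

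For the last claim of (i), take for each $n\ge3$ a tail of the set of $(1/n)$-unranked degrees whose reciprocals sum to at most $2^{-n}$. Let $S$ be the union of these tails.

(ii) By Müntz's theorem (Borwein and Erdélyi, 1995, Chapter 4), a set of monomials does not span a dense subspace of $C[0,1]$ if the reciprocals of its positive integer exponents are summable. Hence there is a nonzero finite signed measure $\sigma$ on $[0,1]$ that annihilates $1,t,t^2,t^3$ and $t^{m+3}$ for all $m\in S$. Let
$$
f(y)=\int(t-y)_+^3\,\sigma(dt).
$$
Then $f\in C^2[0,1]$, and $f$ and $f'$ vanish at both endpoints. For every $m\ge1$,
$$
(m-1)!\int_0^1 f_m=M(m-1)=B(m,4)\int t^{m+3}\sigma(dt).
$$
Not all moments of $\sigma$ vanish, so $f\ne0$. For $m\in S$, we have $\int f_m=0$. The pair (C.3) therefore has $c_m^w=1/2$ for all $m\in S$. ∎

### C.2 Proofs for Appendices A and B

**Proof of Proposition A.1.** Apply the upper bounds above to $f=\psi$ in the downward case and to $f(y)=\psi(1-y)$ in the upward case. The pairs (C.3) have mean one, so $\psi=\phi$ for them. They give the lower bound and the converse. The shift of degrees omits only the term $f_1$. ∎

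**Proof of Proposition B.1.** Let $x(y)=x_1-(x_1-x_0)y$ and $f(y)=\psi_1(x(y))$. Then $\psi_m(x(y))=(x_1-x_0)^{m-1}f_m(y)$, so all the upper bounds apply. Each function $f$ constructed above is realized, up to a positive factor, by taking $F_2$ uniform on $[x_0,x_1]$ and $F_1(x(y))=F_2(x(y))+\eta f(y)$ with $0<\eta<1/\|f'\|_\infty$. ∎
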